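# EXACT SAMPLE SIZE EXPONENTS FOR FINITE-PRECISION KERNEL INDEPENDENCE TESTS WITH UNKNOWN GROUPS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kernels have repeatedly been redesigned so that independence tests keep their power against non-linear dependence in high dimension. We determine how far any such redesign can go in a basic model. Two $p$-dimensional vectors, each with i.i.d. continuous coordinates, are linked through $M$ disjoint groups of coordinates at unknown positions, where $M$ is at most a small multiple of $p$. The groups share a fixed law with a smooth or piecewise constant copula density, and the smallest dependent set within a group has $t$ coordinates. With the raw data, $O(\log p)$ observations detect this dependence. We consider all tests that see the sample only through a kernel matrix. The kernel is any function chosen independently of the data, its values have polylogarithmically many bits, and the matrix may be processed in any way. Up to logarithmic factors, the best such test needs
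$$\min\{(p^t/M)^{1/(t+1)},\ p^{t/2}/M\}$$
observations. Kernels built from sparse projections or from sums over coordinates attain this rate. Thus these tests escape a polynomial cost in $p$ only when the dependence is both pairwise and dense. We also prove lower bounds, not claimed to be sharp, for kernels of several observations and for kernels learned from one marginal sample.

*Key words and phrases:* High-dimension, independence test, kernel matrix, minimax lower bound, sparse projections.

## 1. Introduction

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $Z=(X,Y)\in\mathbb R^p\times\mathbb R^p$. We study the problem
$$\mathrm H_0:P_{XY}=P_XP_Y\quad\text{versus}\quad \mathrm H_1:P_{XY}\ne P_XP_Y. \tag{1.1}$$
Many nonparametric tests of (1.1) first reduce the sample to pairwise distances or similarities. Examples are distance covariance (Székely et al. (2007)), the Hilbert–Schmidt independence criterion, or HSIC (Gretton et al. (2007)), and the rank and graph tests of Heller et al. (2013) and Biswas et al. (2016).

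In high dimension this reduction can be costly. Zhu et al. (2020) and Chakraborty and Zhang (2021) showed that the usual Euclidean statistics respond only to linear dependence when $p$ grows quickly. Gao et al. (2021) and Zhang et al. (2023) described what becomes visible at larger sample sizes, and Yan and Zhang (2023) did so for two-sample tests.

The usual remedy has been a better kernel. Zhu et al. (2020) summed over coordinates, and Chakraborty and Zhang (2021) summed over prescribed groups. Because the groups are rarely known, Chen and Xu (2022) averaged over randomly sparsified Gaussian projections. They proved that their signal-to-noise ratio diverges at any growth rate of $p$ for a class of alternatives in which each coordinate of $Y$ is a function of one coordinate of $X$.

This raises the question of whether some kernel succeeds in the same way for general unknown groups. Chakraborty and Zhang (2021) conjectured, informally and in the two-sample setting, that distances and kernels face an intrinsic obstacle in high dimension. The results above do not decide the matter, since each concerns a particular statistic and a particular family of kernels.

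We answer the question for the group model of Section 2.1, in which each vector has i.i.d. continuous coordinates and the group law has a regular density. The contributions are as follows.

- We bound the power of every test computed from a finite-precision kernel matrix, for every kernel chosen independently of the data. The kernel need not be positive definite, smooth or invariant. It may use $X$ and $Y$ jointly, and it may be designed with knowledge of everything except the positions of the groups.

- We construct positive definite kernels that match the bound up to logarithmic factors. The exponent of the required sample size depends on the group law only through its interaction order. A single dependent pair of coordinates costs about $p^{2/3}$ observations. Three-way interactions cost about $p^{1/2}$ observations even when their number is proportional to $p$. With the raw data, both cost $O(\log p)$.

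- We extend the lower bound to kernels of any fixed number of observations and to two-sample tests. A weaker bound covers kernels learned from one of the marginal samples.

Lower bounds over all kernels are known in learning theory (Ben-David et al. (2002), Kamath et al. (2020)). They concern predictors that are linear in the feature space, whereas we allow arbitrary processing of the matrix. The closest results concern inference under communication constraints (Shamir (2014), Braverman et al. (2016), Dagan and Shamir (2018), Acharya et al. (2020)) and hidden matching problems (Gavinsky et al. (2008), Verbin and Yu (2011)). In those models each piece of data belongs to one party. In a kernel matrix every observation shares an entry with every other, and the main difficulty of our proof is this overlap. To our knowledge, no sharp threshold over all kernels and all tests based on them was previously known.

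Section 2 describes the alternatives and the tests. Section 3 constructs the kernels that attain the threshold, and Section 4 states the results. The proofs are in the Supplementary Material that follows.

**Notation.** We write $[d]=\{1,\dots,d\}$ and $a\wedge b=\min(a,b)$. The $L^q$ norm of a random variable is $\|\cdot\|_q$, and $\rho^d$ is the $d$-fold product of a law $\rho$. The uniform average over a finite set is denoted by $\operatorname{avg}$. Constants $C$ may change from line to line. They depend only on the group law $\nu$ and the kernel order $r$ defined below.

## 2. Overview of the Testing Problem

### 2.1 Alternatives with unknown groups

Fix a law $\rho$ on $\mathbb R$ and integers $a,b\ge1$, and put $s=a+b$. A *group law* is a law $\nu\ne\rho^s$ on $\mathbb R^a\times\mathbb R^b$ whose two marginals are $\rho^a$ and $\rho^b$. Its *interaction order* $t$ is the smallest size of a set of coordinates that are not mutually independent under $\nu$. Thus $2\le t\le s$.

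A *placement* $\theta=(l_1,\dots,l_s)$ lists $a$ distinct coordinates of $X$ followed by $b$ distinct coordinates of $Y$. A *grouping* $\Theta=(\theta_1,\dots,\theta_M)$ consists of $M$ disjoint placements. We assume throughout that
$$1\le M\le p/(2s).$$
Under $P_\Theta$, each subvector $Z_{\theta_u}$ has law $\nu$, each remaining coordinate has law $\rho$, and all these pieces are independent. The product of the marginals of $P_\Theta$ is $P_0=\rho^{2p}$, which we take as the null law.

The lower bounds use the following condition.

**(A)** The density of $\nu$ with respect to $\rho^s$ can be written as a countable sum $\sum_\alpha c_\alpha\prod_{k=1}^s w_{\alpha k}(z_k)$, with measurable $|w_{\alpha k}|\le1$ and $\sum_\alpha|c_\alpha|<\infty$.

Condition (A) holds if the density is constant on the cells of a finite grid. It also holds if the copula density belongs to $C^{2s}([0,1]^s)$, since its cosine series then converges absolutely.

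**Example 1.** Let $\rho=N(0,1)$, $a=2$, $b=1$ and $d\nu/d\rho^3=1+\operatorname{sgn}(z_1z_2z_3)$. Both vectors are standard normal, and $M$ coordinates of $Y$ each have the sign of a product of two coordinates of $X$. Here $t=3$.

### 2.2 Tests based on a kernel

Let $r\ge2$ and $B\ge1$. A *$B$-bit kernel of order $r$* is a measurable function $\kappa$ on $(\mathbb R^{2p})^r$ that takes at most $2^B$ values. The class $\mathcal T(r,B)$ consists of all tests $\phi\in[0,1]$ that are functions of the array
$$\{\kappa(Z_{i_1},\dots,Z_{i_r}):i_1,\dots,i_r\in[n]\}$$
for some such $\kappa$. The kernel and the function may depend on $n,p,M,\nu$ and on randomness independent of the data.

The main case is $r=2$. Taking $\kappa(z,z')=(K(x,x'),L(y,y'))$ gives every procedure computed from two stored kernel or distance matrices. This includes studentization, permutation calibration, spectral regularization, and bandwidths chosen from the stored distances. It covers the group-wise kernels of Chakraborty and Zhang (2021) and the projection kernels of Chen and Xu (2022) with fixed bandwidths. The Monte Carlo statistic of Chen and Xu (2022), with any number of projections, is a function of one real kernel of order four.

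**Remark 1.** Some restriction on precision is necessary, because one real number can encode a whole observation. The restriction is mild. Suppose a statistic is $p^{O(1)}$-Lipschitz, in the maximum norm, as a function of real entries bounded by $p^{O(1)}$. Rounding the entries to $O(\log p)$ bits then changes it by at most $1/p$. Tests that only compare distances within each sample need no rounding. For any pair of metrics, they belong to $\mathcal T(4,4)$.

## 3. The Proposed Kernels

In this section $\rho$ has no atoms. Choose $t$ dependent coordinates of $\nu$, call them *active*, and number them $1,\dots,t$. At least one belongs to each vector. Every proper subset of them is independent, so there are Borel sets $E_1,\dots,E_t$ such that
$$\lambda=E_\nu\prod_{k=1}^t w_k(z_k)\ne0,\qquad w_k=1_{E_k}-\rho(E_k). \tag{3.1}$$

With the raw data, one can compute the sample version of (3.1) on every $t$-tuple of distinct coordinates, and reject if one of them exceeds $|\lambda|/2$ in absolute value. By Hoeffding's inequality, both error probabilities are at most $2(2p)^te^{-n\lambda^2/8}$. Hence $O(\log p)$ observations and polynomial time suffice.

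### 3.1 A kernel based on sparse projections

Put
$$n_0=\big\lceil (p^t/M)^{1/(t+1)}\log^3p\big\rceil,\qquad J=\lfloor n_0/\log^2p\rfloor,\qquad p_0=(p-1)\wedge\big\lceil p(M^{-1}\log p)^{1/t}\big\rceil .$$
We use only the first $n_0$ observations. Permute the coordinates of $X$ uniformly at random, and independently those of $Y$. On each side, split the first $p_0$ coordinates into $J$ buckets of size at most $\ell=\lceil p_0/J\rceil$.

Let $G_{k,j}$ be the $j$th bucket on the side to which active coordinate $k$ belongs. Define the sparse projections
$$S_{k,j}=\sum_{l\in G_{k,j}}1_{E_k}(z_l),\qquad k\in[t],\ j\in[J].$$
Collect those on the $X$ side in a vector $S(x)$ of length $J_X\le tJ$.

Use the last coordinate of $x$ to define a label $g(x)\in\{0,\dots,J_X\}$. It equals $0$ with probability $1/2$ and takes each other value with probability $1/(2J_X)$. With $e_j$ the standard basis vectors, set
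$$\Phi(x)=\begin{cases}S(x),&g(x)=0,\\ (tp+j)e_j,&g(x)=j\ge1,\end{cases}\qquad K(x,x')=\Phi(x)^\top\Phi(x'). \tag{3.2}$$
Define $L(y,y')$ in the same way. Both kernels are positive definite and have $O(\log p)$ bits.

Since $\|S(x)\|\le tp$, the diagonal of the kernel matrix reveals the labels. If every positive label occurs in the sample, the matrix also reveals $S(X_i)$ for each observation with label $0$. The same holds for $Y$.

The test $\phi_1$ accepts if a positive label is missing on either side. Otherwise, let $I_i$ indicate that both labels of $Z_i$ are $0$. For each $\mathbf j\in[J]^t$ that selects $t$ different buckets, compute
$$T_{\mathbf j}=\sum_{i=1}^{n_0}I_i\prod_{k=1}^t\ \sum_{l\in G_{k,j_k}}w_k(Z_{i,l}).$$
The test rejects when
$$\max_{\mathbf j}|T_{\mathbf j}|>c_0:=2e\,(qn_0)^{1/2}(tq\ell)^{t/2},\qquad q=(t+1)\log p. \tag{3.3}$$

**Remark 2.** This construction is meant to establish sharpness, and we do not propose it for practical use. Up to logarithmic factors, each projection involves $n_0^{1/t}$ coordinates. For $t=2$ this is the square-root sparsity that Chen and Xu (2022) reached by a different calculation.

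### 3.2 A kernel for dense pairwise dependence

Suppose $t=2$, with active coordinate 1 in $X$ and active coordinate 2 in $Y$. Let
$$K(x,x')=\sum_{l=1}^pw_1(x_l)w_1(x'_l),\qquad L(y,y')=\sum_{l=1}^pw_2(y_l)w_2(y_l').$$
Each kernel takes at most $(p+1)^3$ values. The test $\phi_2$ rejects when
$$T=\binom n2^{-1}\sum_{i<j}K(X_i,X_j)L(Y_i,Y_j)>M\lambda^2/2 .$$
This is a version of the marginal aggregation of Zhu et al. (2020).

## 4. Asymptotic Properties

### 4.1 A power bound for every kernel

**Theorem 1.** *Suppose Condition (A) holds, $n\ge2$ and $M\le p/(2s)$. Every $\phi\in\mathcal T(r,B)$ satisfies*
$$\Big|\operatorname*{avg}_\Theta E_\Theta\phi-E_0\phi\Big|\le C\,Mn\left\{\frac{n^{r-1}B}{p}+\Big(\frac{n^{r-2}B+\log p}{p}\Big)^{1/2}\right\}^{t}. \tag{4.1}$$

For $r=2$, the two terms in braces correspond to two ways of using a kernel matrix. A row has room for about $nB$ bits, so it can describe a fraction $nB/p$ of one observation. Alternatively, an entry can sum over all coordinates, and it then has correlation about $p^{-1/2}$ with each summand. An interaction of order $t$ pays one of these prices $t$ times. Theorem 1 shows that no other use of the matrix does substantially better.

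**Remark 3.** The bound also holds for two-sample testing. Suppose one sample of size $n$ comes from $P_0$, a second comes from $P_0$ or $P_\Theta$, and the test sees the kernel array of the pooled data. Then (4.1) holds with another constant; see the end of Section S2. This proves one precise form of the conjecture of Chakraborty and Zhang (2021).

### 4.2 Power analysis

**Theorem 2.** *Suppose $\rho$ has no atoms, $\nu$ is fixed, $M\le p/(2s)$ and $p\to\infty$.*

*(i) If $n\ge n_0$, then $E_0\phi_1\to0$ and $\min_\Theta E_\Theta\phi_1\to1$.*

*(ii) If $t=2$ and $nM/p\to\infty$, then $E_0\phi_2\to0$ and $\min_\Theta E_\Theta\phi_2\to1$.*

The two theorems identify the critical sample size
$$n_*=\min\{(p^t/M)^{1/(t+1)},\ p^{t/2}/M\}.$$

**Corollary 1.** *Suppose Condition (A) and the assumptions of Theorem 2 hold.*

*(i) If $2\le n=o\{n_*(B+\log p)^{-t/2}\}$, then $\min_\Theta E_\Theta\phi\le E_0\phi+o(1)$ uniformly over $\phi\in\mathcal T(2,B)$.*

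*(ii) If $n\ge n_*\log^3p$, then some test based on two positive definite $O(\log p)$-bit kernels, one for $X$ and one for $Y$, has size tending to zero and worst-case power tending to one.*

Table 1: Order of $n_*$ by interaction order and number of groups

| | $M=1$ | $M\asymp p^{1/2}$ | $M\asymp p$ |
|---|---|---|---|
| $t=2$ | $p^{2/3}$ | $p^{1/2}$ | $1$ |
| $t=3$ | $p^{3/4}$ | $p^{5/8}$ | $p^{1/2}$ |
| $t=4$ | $p^{4/5}$ | $p^{7/10}$ | $p^{3/5}$ |

In this model, therefore, pairwise kernels with $p^{o(1)}$ bits can give a consistent test from $p^{o(1)}$ observations if and only if $t=2$ and $M=p^{1-o(1)}$. The alternatives in Theorem 4 of Chen and Xu (2022) are pairwise and dense in the same sense. Corollary 1 shows that neither feature can be dropped, however the projections or the kernel are chosen in advance.

### 4.3 Kernels learned from one sample

Theorem 1 does not cover a kernel built from the whole $X$ sample, for example through ranks or an unsupervised embedding. A simpler argument gives a weaker bound for this case. Let $t_X\ge1$ be the smallest number of $X$ coordinates in a dependent set of coordinates of $\nu$.

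**Proposition 1.** *Suppose Condition (A) holds and $M\le p/(2s)$. Let $\Gamma(X_1,\dots,X_n)$ take at most $2^D$ values, where $D\ge1$. Every test $\phi$ that is a function of $\Gamma$ and $Y_1,\dots,Y_n$ satisfies*
$$\Big|\operatorname*{avg}_\Theta E_\Theta\phi-E_0\phi\Big|\le C\left\{Mn\Big(\frac{D+\log p}{p}\Big)^{t_X}\right\}^{1/2}.$$

A learned $B$-bit kernel matrix has $D=n^2B$. In Example 1 with $M\asymp p$ and polylogarithmic $B$, it still needs at least $p^{1/5}$ observations up to logarithmic factors. We do not claim that this exponent, or (4.1) for $r>2$, is sharp. A kernel learned from the paired raw data is not subject to these bounds, since it could be chosen after the scan at the start of Section 3.

## Supplementary Material

Several devices below have earlier sources. Lemma S1 is a martingale form of the level-$k$ inequality (O'Donnell (2014), Chapter 9). Lemma S2 is related to the $\ell_1$ Fourier bounds of Kapralov and Krachun (2019). Selection from a doubled sample is used by Steinke and Zakynthinou (2020), and embedding a sample in a larger reference sample by Haghtalab et al. (2021). The bucket sums of Section 3.1 resemble the vector aggregation of Valiant (2015). The proof of Proposition 1 adapts the method of Gavinsky et al. (2008).

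We use the following inequality of Rio (2009). If $\Delta_l$ are martingale differences and $q\ge2$, then
$$\Big\|\sum_l\Delta_l\Big\|_q^2\le(q-1)\sum_l\|\Delta_l\|_q^2. \tag{S.1}$$

### S1. Auxiliary lemmas

Write $d\nu/d\rho^s=1+h$. Split each factor in Condition (A) into its mean and a centered part. This gives $1+h=\sum_{U\subseteq[s]}h_U$, where $h_U$ collects the terms whose centered factors are those in $U$.

The marginal density of the coordinates in a set $V$ is $\sum_{U\subseteq V}h_U$. By induction on $|U|$, we have $h_\emptyset=1$, and $h_U=0$ whenever $U$ is a nonempty set of independent coordinates. After rescaling the factors,
$$h(z)=\sum_\alpha c_\alpha\prod_{k\in U_\alpha}w_{\alpha k}(z_k),\qquad\sum_\alpha|c_\alpha|<\infty, \tag{S.2}$$
where $|w_{\alpha k}|\le1$, $\int w_{\alpha k}\,d\rho=0$, and each $U_\alpha$ is a dependent set. In particular $|U_\alpha|\ge t$. Also $0\le1+h\le\Lambda$ for a constant $\Lambda\ge1$.

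**Lemma S1.** *Let $d\ge2$, and let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_d$ be a filtration with $\mathcal F_0$ finite. Let $0\le u\le s$. For each $k\in[u]$, let $(\eta_{k,l})_{l\in[d]}$ be martingale differences bounded by 2. Suppose $\mathcal H$ is generated by $\mathcal F_0$ and a random variable with at most $2^m$ values, where $m\ge1$. Then every random variable $\beta$ with $|\beta|\le1$ satisfies*
$$\sum_{l_1,\dots,l_u\ \mathrm{distinct}}\Big\|E\Big(\beta\prod_{k=1}^u\eta_{k,l_k}\,\Big|\,\mathcal H\Big)\Big\|_2^2\le C(m+\log d)^u\big(\|\beta\|_2^2+d^{-2s}\big).$$

*Proof.* The case $u=0$ is Jensen's inequality, so let $u\ge1$. Let $H$ be an atom of $\mathcal H$ of positive probability, contained in the atom $H_0$ of $\mathcal F_0$. On $H$, put $Q=-\log P(H\mid H_0)$. Summing over atoms gives $Ee^Q\le2^m$.

Consider $\Psi=\sum_{\mathbf l}c_{\mathbf l}\prod_k\eta_{k,l_k}$, where the indices are distinct and the coefficients are deterministic with $\sum c_{\mathbf l}^2=1$. Split the sum into $u!$ parts according to the relative order of the indices. In each part, grouping by the largest index gives a sum of martingale differences under $P(\cdot\mid H_0)$. Applying (S.1) $u$ times yields
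$$\{E(|\Psi|^q\mid H_0)\}^{1/q}\le u!\,(2\sqrt q)^u .$$
Taking $q=2+Q$, we obtain
$$E(\Psi^2\mid H)\le\{e^QE(|\Psi|^q\mid H_0)\}^{2/q}\le C(2+Q)^u .$$
Apply the Cauchy–Schwarz inequality to $E(\beta\Psi\mid H)$ and maximize over the coefficients. This gives
$$\sum_{\mathbf l}\Big\{E\Big(\beta\prod_k\eta_{k,l_k}\,\Big|\,H\Big)\Big\}^2\le C(2+Q)^uE(\beta^2\mid H).$$
Hence the sum in the lemma is at most $CE\{(2+Q)^u\beta^2\}$.

Put $Q_0=2m+4s\log d$. The event $Q\le Q_0$ contributes at most $C(m+\log d)^u\|\beta\|_2^2$. Its complement contributes at most
$$CE(e^{Q/2};Q>Q_0)\le Ce^{-Q_0/2}2^m\le Cd^{-2s}.\qquad\square$$

The next lemma is the main estimate. Two independent observations are described by one long summary of each and one short summary of the pair.

**Lemma S2.** *Let $W=(\zeta,\omega)$, where $\zeta\sim\rho^d$ is independent of $\omega$ and $d\ge s$. Let $W'=(\zeta',\omega')$ be an independent copy. Suppose the functions $\sigma$ and $\tau$ take at most $2^{m_1}$ and $2^{m_2}$ values, where $m_1,m_2\ge1$. Let $\mathcal H$ be generated by $\sigma(W)$, $\sigma(W')$ and $\tau(W,W')$. If*
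$$\gamma:=\frac{m_1}{d}+\Big(\frac{m_2+\log d}{d}\Big)^{1/2}\le1,$$
*then, summing over all $s$-tuples $\theta$ of distinct indices in $[d]$,*
$$\sum_\theta\big\|E\{h(\zeta_\theta)h(\zeta'_\theta)\mid\mathcal H\}\big\|_2\le Cd^s\gamma^t .$$

*Proof.* **Step 1: one observation.** Let $f_l$ be the conditional density of $\zeta_l$ with respect to $\rho$, given $\sigma(W)$ and $\zeta_1,\dots,\zeta_{l-1}$. Put
$$\mu_l=\int|f_l-1|\,d\rho,\qquad a_l=\int f_l^{1/2}\,d\rho,\qquad A=\sum_{l=1}^d\mu_l^2 .$$
The Cauchy–Schwarz inequality gives $\mu_l^2\le4(1-a_l^2)\le8(1-a_l)$. Therefore $a_l\le e^{-\mu_l^2/8}$.

The conditional mean of $f_l(\zeta_l)^{-1/2}$ is $a_l$, so
$$E\Big[\prod_l f_l(\zeta_l)^{-1/2}a_l^{-1}\,\Big|\,\sigma(W)\Big]=1 .$$
Suppose $\sigma(W)$ takes a value of probability $\pi$. Then $\prod_lf_l(\zeta_l)$ is the conditional density of $\zeta$, and it is at most $1/\pi$. The conditional mean of $e^{A/8}$ is thus at most $\pi^{-1/2}$. Summing over the values gives $Ee^{A/8}\le\sum\pi^{1/2}\le2^{m_1/2}$. Integrating the resulting tail bound, we get
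$$E(A/d)^u\le C(m_1/d)^u\le C\gamma^u,\qquad 0\le u\le s. \tag{S.3}$$
Define $\mu_l'$ from $W'$ in the same way.

**Step 2: decomposition.** By (S.2) and the triangle inequality, it suffices to treat a single product
$$\prod_{k=1}^s w_k(\zeta_{l_k})\,w'_k(\zeta'_{l_k}),\qquad\theta=(l_1,\dots,l_s), \tag{S.4}$$
with a constant that depends only on $s$. Here $w_k$ is centered and bounded by one for $k$ in a set $U$, and $w_k=1$ otherwise. The functions $w'_k$ are associated with a set $U'$ in the same way, and $|U|,|U'|\ge t$.

Let $\mathcal F_l$ be generated by $\sigma(W)$, $\sigma(W')$ and the first $l$ coordinates of $\zeta$ and $\zeta'$. Write
$$w_k(\zeta_l)w_k'(\zeta_l')=\beta_{k,l}+\eta_{k,l},$$
where $\beta_{k,l}$ is the conditional mean given $\mathcal F_{l-1}$. Then $|\beta_{k,l}|\le1$, and the $\eta_{k,l}$ are martingale differences bounded by 2. Since $W$ and $W'$ are independent, the conditional mean factorizes, which gives
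$$|\beta_{k,l}|\le\mu_l^{\,1(k\in U)}(\mu_l')^{1(k\in U')}. \tag{S.5}$$

**Step 3: summation.** Expand (S.4) according to the set $V\subseteq[s]$ of positions at which $\eta$ is chosen. Fix $V$ and the indices $(l_k)_{k\notin V}$, and put $\beta=\prod_{k\notin V}\beta_{k,l_k}$. Lemma S1 and the Cauchy–Schwarz inequality give
$$\sum_{(l_k)_{k\in V}\ \mathrm{distinct}}\Big\|E\Big(\beta\prod_{k\in V}\eta_{k,l_k}\,\Big|\,\mathcal H\Big)\Big\|_2\le C(d\gamma)^{|V|}\big(\|\beta\|_2+d^{-s}\big).$$
By (S.5) and independence,
$$\|\beta\|_2\le\Big\|\prod_{k\in U\setminus V}\mu_{l_k}\Big\|_2\,\Big\|\prod_{k\in U'\setminus V}\mu'_{l_k}\Big\|_2 .$$

Now average over $(l_k)_{k\notin V}$, allowing repeated indices. The squares of the last two factors have averages $E(A/d)^{|U\setminus V|}$ and $E(A/d)^{|U'\setminus V|}$. By (S.3) and the Cauchy–Schwarz inequality, the total contribution of $V$ is at most
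$$Cd^s\Big\{\gamma^{|V|+(|U\setminus V|+|U'\setminus V|)/2}+d^{-s}\Big\}.$$
The exponent of $\gamma$ is at least $(|U|+|U'|)/2\ge t$, and $1/d\le\gamma\le1$. So each of the $2^s$ sets $V$ contributes at most $Cd^s\gamma^t$. $\square$

### S2. Proof of Theorem 1

We condition on any external randomization, so that $\kappa$ and $\phi$ are fixed. Let $\delta$ be the quantity in braces in (4.1). We may assume that $\delta$ is below a small constant, since otherwise (4.1) is trivial.

**Step 1: adding one group.** Generate a uniform grouping one placement at a time. It suffices to show that adding a group changes the average rejection probability by at most $Cn\delta^t$, whatever the earlier placements are.

Fix the earlier placements, and let $P$ be the law of one observation with those groups present. Under $P$ we can write $Z=(\zeta,\omega)$. Here $\zeta\sim\rho^d$ consists of the unused coordinates, it is independent of $\omega$, and $p\le d\le2p$. Each side has at least $p/2+s$ unused coordinates. The next placement $\theta$ is therefore uniform on a set of at least $(p/2)^s$ placements.

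Put $h_\theta(Z)=h(\zeta_\theta)$. For $0\le\epsilon\le1$, let $P^{\theta,\epsilon}=(1+\epsilon h_\theta)P$, and let $F_\theta(\epsilon)$ be the mean of $\phi$ for a sample from this law. The function $F_\theta$ is a polynomial, and
$$F_\theta(1)-F_\theta(0)=F'_\theta(0)+\int_0^1(1-\epsilon)F''_\theta(\epsilon)\,d\epsilon. \tag{S.6}$$

Let $\bar h=\operatorname{avg}_\theta h_\theta$, which has mean zero under $P$. By (S.2), $E_P(h_\theta h_{\theta'})=0$ unless the two placements share at least $t$ coordinates. Two independent placements do so with probability at most $Cp^{-t}$. Hence $E_P\bar h^2\le Cp^{-t}$, and
$$\Big|\operatorname*{avg}_\theta F'_\theta(0)\Big|=\Big|E_P\Big\{\phi\sum_{i=1}^n\bar h(Z_i)\Big\}\Big|\le Cn^{1/2}p^{-t/2}\le Cn\delta^t. \tag{S.7}$$

**Step 2: doubling the sample.** Fix $\theta$ and $\epsilon<1$, and put $\psi=h_\theta/(1+\epsilon h_\theta)$. Under $P^{\theta,\epsilon}$, this function has mean zero, and
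$$F''_\theta(\epsilon)=2\sum_{i<j}E\{\phi\,\psi(Z_i)\psi(Z_j)\}.$$

Draw $2n$ independent observations $Z_i^{+},Z_i^{-}$, $i\in[n]$, from $P^{\theta,\epsilon}$. Let $\mathcal G$ be generated by their full kernel array. For $c\in\{-1,1\}^n$, let $\phi(c)$ be the test applied to $Z_1^{c_1},\dots,Z_n^{c_n}$, and set
$$\hat\phi_{ij}=2^{-n}\sum_cc_ic_j\phi(c).$$
These coefficients are $\mathcal G$-measurable. Since $0\le\phi\le1$, Parseval's identity gives $\sum_{i<j}\hat\phi_{ij}^2\le1/4$ for every realization.

If $c_i=-1$, then $Z_i^+$ is independent of the pair $(\phi(c),Z_j^+)$, and similarly if $c_j=-1$. So only the selections with $c_i=c_j=1$ contribute to the left side of
$$E\{\hat\phi_{ij}\psi(Z_i^+)\psi(Z_j^+)\}=\tfrac14E\{\phi\,\psi(Z_i)\psi(Z_j)\}.$$
Let $\mathbf R_{ij}$ list the $2n-2$ observations other than $Z_i^+$ and $Z_j^+$, and define
$$\xi_{ij}=E\{\psi(Z_i^+)\psi(Z_j^+)\mid\mathcal G,\mathbf R_{ij}\}.$$
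It follows that
$$|F''_\theta(\epsilon)|=8\Big|E\sum_{i<j}\hat\phi_{ij}\xi_{ij}\Big|\le4E\Big(\sum_{i<j}\xi_{ij}^2\Big)^{1/2}. \tag{S.8}$$

**Step 3: a monotone majorant.** Let $\mathbf z$ be a fixed finite list of observations. Let $\sigma_{\mathbf z}(w)$ record all kernel values that involve $w$ and whose arguments are taken from $\mathbf z$ and $w$. Let $\tau_{\mathbf z}(w,w')$ record all values that involve both $w$ and $w'$ and whose arguments are taken from $\mathbf z$, $w$ and $w'$.

For independent $W,W'\sim P$, let $\mathcal H_{\mathbf z}$ be generated by $\sigma_{\mathbf z}(W)$, $\sigma_{\mathbf z}(W')$ and $\tau_{\mathbf z}(W,W')$. Define
$$v_\theta(\mathbf z)=\big\|E\{h_\theta(W)h_\theta(W')\mid\mathcal H_{\mathbf z}\}\big\|_2 .$$
Enlarging the list refines $\mathcal H_{\mathbf z}$, so it cannot decrease $v_\theta$.

Given $\mathbf R_{ij}=\mathbf z$, the array carries exactly the information $\mathcal H_{\mathbf z}$ about the pair $(Z_i^+,Z_j^+)$. By Bayes' formula,
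$$E(\xi_{ij}^2\mid\mathbf R_{ij}=\mathbf z)=E\left[\frac{[E\{h_\theta(W)h_\theta(W')\mid\mathcal H_{\mathbf z}\}]^2}{E[\{1+\epsilon h_\theta(W)\}\{1+\epsilon h_\theta(W')\}\mid\mathcal H_{\mathbf z}]}\right]\le\frac{v_\theta(\mathbf z)^2}{(1-\epsilon)^2},$$
where the last step uses $h\ge-1$.

Let $V_\theta$ be the value of $v_\theta$ on the list of all $2n$ observations. Then $v_\theta(\mathbf R_{ij})\le V_\theta$ for every pair. Also $\xi_{ij}=0$ almost surely on the event $v_\theta(\mathbf R_{ij})=0$. With the convention $0/0=0$, the Cauchy–Schwarz inequality gives
$$E\Big(\sum_{i<j}\xi_{ij}^2\Big)^{1/2}\le(EV_\theta)^{1/2}\Big\{\sum_{i<j}E\frac{\xi_{ij}^2}{v_\theta(\mathbf R_{ij})}\Big\}^{1/2}\le\binom n2^{1/2}\frac{EV_\theta}{1-\epsilon}. \tag{S.9}$$

**Step 4: removing the group from the list.** The law of the list that defines $V_\theta$ depends on $\theta$. We remove this dependence before summing over placements.

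Let $\mathbf R$ consist of $N=\lceil4\Lambda n\rceil$ independent draws from $P$. Retain each draw $w$ with probability $\{1+\epsilon h_\theta(w)\}/\Lambda$. Given the retention indicators, the retained draws are independent with law $P^{\theta,\epsilon}$. Their number is binomial with mean at least $4n$. By Chebyshev's inequality, it is at least $2n$ with probability at least $1-1/n\ge1/2$.

Monotonicity of $v_\theta$ now gives $EV_\theta\le2Ev_\theta(\mathbf R)$. Together with (S.8) and (S.9), this yields
$$(1-\epsilon)|F''_\theta(\epsilon)|\le6n\,Ev_\theta(\mathbf R). \tag{S.10}$$

**Step 5: averaging over the placement.** The law of $\mathbf R$ does not depend on $\theta$. For each value of $\mathbf R$, apply Lemma S2 with
$$m_1=r(N+1)^{r-1}B,\qquad m_2=r^2(N+2)^{r-2}B .$$
Here $\gamma\le C\delta\le1$. There are at least $(p/2)^s$ placements, so $\operatorname{avg}_\theta v_\theta(\mathbf R)\le C\delta^t$. Combining this with (S.6), (S.7) and (S.10) gives
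$$\Big|\operatorname*{avg}_\theta\{F_\theta(1)-F_\theta(0)\}\Big|\le Cn\delta^t .$$
Summing over the $M$ groups proves (4.1). $\square$

*Proof of Remark 3.* The proof above allows $\omega$ to contain any additional independent variable. Attach the $i$th observation of the first sample to the $i$th observation of the second in this way. The pooled array is then the array of a kernel of order $r$ with $2^rB$ bits. $\square$

### S3. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2(i).* The definitions in Section 3.1 give $J\to\infty$, $p_0\to\infty$, and $p^{1/3}\le n_0\le p$ for large $p$. Moreover,
$$(p_0/J)^t\le C\,\frac{p^t\log^{2t+1}p}{Mn_0^t}\le\frac{Cn_0}{\log^{t+2}p}.$$
Since $\ell\le1+p_0/J$ and $n_0\le2p^{t/(t+1)}\log^3p$, it follows that
$$\ell^t\log^{t+1}p=o(n_0),\qquad\ell^2=o(p),\qquad\ell=o(p_0). \tag{S.11}$$
In particular, the critical value in (3.3) satisfies $c_0=o(n_0)$. The probability that a positive label is missing is at most $2tJ\exp\{-n_0/(2tJ)\}$, which tends to zero.

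Condition on the coordinate permutations. Under $P_0$ and under every $P_\Theta$, each bucket sum has at most $\ell$ independent centered terms bounded by one. By (S.1) and Hölder's inequality, each summand of $T_{\mathbf j}$ has $L^q$ norm at most $(tq\ell)^{t/2}$. A second application of (S.1) and Markov's inequality give
$$P(|T_{\mathbf j}-ET_{\mathbf j}|>c_0)\le e^{-q}=p^{-t-1}. \tag{S.12}$$
Under $P_0$ all the means vanish. The size is therefore at most $J^tp^{-t-1}\le1/p$.

Under an alternative, the random permutations make the grouping uniform. Call a group *covered* if all its active coordinates lie in buckets. This has probability $\pi=\{1+o(1)\}(p_0/p)^t$. The covering events of two different groups have nonpositive covariance, because coordinates are sampled without replacement.

Let $N_c$ be the number of covered groups. Chebyshev's inequality gives
$$P(N_c\le M\pi/2)\le\frac{4(1-\pi)}{M\pi}\to0 .$$
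The convergence holds because $\pi=1-o(1)$ when $p_0=p-1$, and $M\pi\ge\{1-o(1)\}\log p$ otherwise.

For a covered group, let $G$ consist of the buckets containing its active coordinates together with the two label coordinates. Call the group *bad* if any of the following holds:

- two of its active coordinates share a bucket;
- $G$ contains one of its inactive coordinates;
- $G$ contains two coordinates of some other group.

Given that the group is covered, these events have probabilities $O(\ell/p_0)$, $O(\ell/p)$ and $O(M\ell^2/p^2)$. All three tend to zero by (S.11). Markov's inequality shows that there are fewer than $M\pi/2$ bad groups with probability tending to one. Hence, with probability tending to one, some covered group is not bad.

Let $\mathbf j$ select the buckets of such a group. Apart from its $t$ active coordinates, the coordinates in $G$ are mutually independent and independent of the active ones. Expanding the product of bucket sums gives $ET_{\mathbf j}=n_0\lambda/4$. Since $c_0=o(n_0)$, inequality (S.12) shows that the power tends to one, uniformly in $\Theta$. $\square$

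*Proof of Theorem 2(ii).* Put $c_{ll'}=E\{w_1(X_{1,l})w_2(Y_{1,l'})\}$. Then $ET=\sum_{l,l'}c_{ll'}^2$. This is zero under $P_0$ and at least $M\lambda^2$ under $P_\Theta$.

The first Hoeffding projection of the kernel of $T$ is $\sum_{l,l'}c_{ll'}w_1(X_{1,l})w_2(Y_{1,l'})$. The coefficient $c_{ll'}$ vanishes unless both coordinates lie in one group. The projection is thus a sum of at most $M$ independent bounded terms, and its variance is at most $CM$.

By (S.1) and the Cauchy–Schwarz inequality, $E\{K(X_1,X_2)^2L(Y_1,Y_2)^2\}\le Cp^2$. Hence $\operatorname{var}(T)\le C(M/n+p^2/n^2)$ under both hypotheses. By Chebyshev's inequality, both error probabilities are at most
$$C\{(nM)^{-1}+p^2(nM)^{-2}\}\to0.\qquad\square$$

*Proof of Corollary 1.* Put $\bar B=B+\log p$. For $r=2$, the right side of (4.1) is at most
$$C\big\{(n/n_*)^{t+1}\bar B^{t}+(n/n_*)\bar B^{t/2}\big\}.$$
This tends to zero under the assumption of part (i).

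For part (ii), the first term in the definition of $n_*$ is the minimum whenever $M\le p^{(t-1)/2}$, and we then use $\phi_1$. Otherwise $t=2$, because $M\le p$. In that case $n_*=p/M$, and we use $\phi_2$. $\square$

### S4. Proof of Proposition 1

We may assume that $D+\log p\le p$, since otherwise the bound is trivial. Write $\mathbf Y=(Y_1,\dots,Y_n)$, and let $I_\Theta$ denote mutual information under $P_\Theta$. The null law of $(\Gamma,\mathbf Y)$ is the product of its marginals under $P_\Theta$. By the inequalities of Pinsker and Jensen, the square of the quantity to be bounded is at most $\operatorname{avg}_\Theta I_\Theta(\Gamma;\mathbf Y)/2$.

Let $Y_{iu}$ be the $Y$ part of group $u$ in observation $i$. Let $O_{iu}$ consist of all other observations and all other groups of observation $i$. The $Y$ coordinates outside the groups are independent of everything else. Also, $O_{iu}$ is independent of $Y_{iu}$ and contains every other $Y_{i'u'}$. The chain rule therefore gives
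$$I_\Theta(\Gamma;\mathbf Y)\le\sum_{i=1}^n\sum_{u=1}^MI_\Theta(\Gamma;Y_{iu}\mid O_{iu}).$$

Fix all placements except $\theta_u$. Let $\zeta$ be the coordinates of $X_i$ that they leave unused; there are at least $p/2+s$ of them. Given $O_{iu}$, the statistic $\Gamma$ is a function of $\zeta$ with at most $2^D$ values. This function depends only on the $X$ part of $O_{iu}$, whose law does not depend on $\theta_u$.

Let $\theta^X$ be the $X$ part of $\theta_u$. Relative entropy is bounded by the chi-square divergence, so for each value of $O_{iu}$ the conditional information is at most
$$\int\big\|E\{h(\zeta_{\theta^X},y)\mid\Gamma\}\big\|_2^2\,\rho^b(dy).$$
Every term of (S.2) has at least $t_X$ centered factors on the $X$ side. Apply Lemma S1 to these factors with $\mathcal F_0$ trivial, $\beta=1$ and $\eta_{k,l}=w_{\alpha k}(\zeta_l)$. By Minkowski's inequality over $\alpha$, the average of the last display over $\theta_u$ is at most $C\{(D+\log p)/p\}^{t_X}$. Summing over $i$ and $u$ completes the proof. $\square$
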